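# A Short Convergence Proof for the Integer-Fractional Gradient Algorithm for Back Propagation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of Zhang et al. for mixed integer-fractional (MIF) training of a three-layer sigmoid network. The theorem assumes that the weights stay bounded and that the learning rate and the mixing parameter obey suitable upper bounds. An MIF step is an ordinary gradient step in which each weight has its own step size, and these step sizes lie between two positive constants. One application of the classical descent inequality therefore shows that the error is nonincreasing and convergent, and that the integer-order and fractional-order gradients are both square summable. A separate calculation shows that the whole published range of learning rates is covered when the mixing parameter is below an explicit bound. An example shows that some such bound is necessary.

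**Keywords:** BP neural networks; fractional-order gradient; scaled gradient method; convergence

## 1. Introduction

Integer-order gradient descent rests on one inequality: a small step against the gradient lowers a smooth function by a fixed multiple of the squared gradient norm. This follows from the descent lemma, and it remains true when the gradient is rescaled by uniformly bounded, uniformly positive definite matrices. Both facts are classical; see Bertsekas [1, Section 1.2].

Fractional-order gradients have been studied as an alternative for training neural networks. For example, Wang et al. [2] analyzed a Caputo-type rule for back propagation (BP) networks. Khan et al. [3] combined integer-order and fractional-order gradients for radial basis function networks. Aggarwal [4] obtained convergence rates by comparing the Caputo derivative with the ordinary one. Partohaghighi et al. [5] studied a gradient step with a scalar fractional factor, assuming a Lipschitz gradient. The argument closest to ours is that of Liu et al. [6, Section 3.4], who treat a purely fractional rule for graph networks by a Taylor expansion in the weights. They assume a bound on the second derivative and express the gradient through the step. This introduces negative powers of the weights, which they handle by replacing the weight matrix with its norm.

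Zhang et al. [7] introduced the mixed integer-fractional (MIF) rule for BP networks and stated its convergence as their Theorem 1. Their proof, the only one we know for this rule, takes forty numbered formulas. It expands the error layer by layer, splits the increment into five terms, and estimates these terms through the fractional gradient. Its conclusions are that the error is monotone and convergent, and that the fractional gradient is square summable and tends to zero.

The contribution of this paper is to obtain all of these conclusions from a single inequality, for bounded weights and suitably bounded parameters. The MIF rule is a diagonally scaled gradient method, so we express the step through the ordinary gradient. This removes the layerwise estimates of [7] and the negative powers of the weights that occur in both [6] and [7]. Vanishing weights then need no special treatment, and the ordinary gradient is seen to tend to zero as well. The descent argument itself is the classical one from [1], and we claim no novelty for it. We also correct one point: the learning rate bound derived in [7] does not involve the mixing parameter, and it is not sufficient on its own.

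Section 2 describes the algorithm, and Section 3 contains the complete proof. Section 4, which that proof does not use, compares our parameter bounds with those of [7]. Section 5 concludes.

## 2. Method

### 2.1. Network Structure

The network has $n$ input neurons, $h$ hidden neurons and $m$ output neurons. Its weight matrices are $P\in\mathbb R^{h\times n}$ and $Q\in\mathbb R^{m\times h}$, and its activation function $f$ acts on vectors entrywise. We list the entries of $P$ and $Q$ in one vector $\mathbf w=(w_r)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. For inputs $\mathbf x^d\in\mathbb R^n$ and desired outputs $\hat{\mathbf z}^d\in\mathbb R^m$, $d=1,\dots,t$, the total error is

$$
E(\mathbf w)=\frac12\sum_{d=1}^t\big\|\hat{\mathbf z}^d-f\big(Qf(P\mathbf x^d)\big)\big\|^2 . \tag{1}
$$

### 2.2. Fractional Parameter Update

Let $0<\alpha\le 1$. The Caputo derivative of order $\alpha$ of the identity function, based at zero, is $w^{1-\alpha}/\Gamma(2-\alpha)$. In [7, (17)–(18)], this factor is inserted into the chain rule, which leads to the following definition.

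**Definition 1.** *The fractional-order gradient $D^\alpha E$ has the components*

$$
D^\alpha_rE(\mathbf w)=\frac{|w_r|^{1-\alpha}}{\Gamma(2-\alpha)}\,\frac{\partial E}{\partial w_r}(\mathbf w), \tag{2}
$$

*where the first factor is $1$ if $\alpha=1$.*

This definition settles two points of notation in [7]. First, the power is written there without an absolute value. Formula (2) agrees with it for nonnegative weights and keeps the update real for negative ones. Second, the derivatives are written there for the error $E_k$ of the $k$-th output. For a weight entering output $k$, the derivatives of $E_k$ and $E$ coincide. A hidden weight affects every output, so its contributions are summed over $k$, as usual in back propagation.

### 2.3. Algorithm

**Algorithm 1** (MIF training [7]). Choose initial weights $\mathbf w^0$, a learning rate $\eta$ and a mixing parameter $\tau$. For $l=0,1,2,\dots$, set

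$$
\mathbf w^{l+1}=\mathbf w^l-\eta\big(\nabla E(\mathbf w^l)+\tau D^\alpha E(\mathbf w^l)\big). \tag{3}
$$

We write $E^l=E(\mathbf w^l)$.

## 3. Convergence Analysis

We use the three assumptions of [7], with their constants named.

**Assumption 1.** *The activation is $f(u)=1/(1+e^{-u})$.*

**Assumption 2.** *There is an $R>0$ such that $\|\mathbf w^l\|\le R$ for all $l$.*

The function $E$ is smooth, so the eigenvalues of its Hessian have an upper bound $L>0$ on the compact ball $\|\mathbf w\|\le R$. On this ball, the first factor in (2) lies between $0$ and $\kappa=R^{1-\alpha}/\Gamma(2-\alpha)$.

**Assumption 3.** *The parameters $\eta$ and $\tau$ are positive and satisfy $\eta(1+\tau\kappa)L<2$.*

Thus any upper bound $\tau_0$ for $\tau$ is allowed, provided that $\eta<2/((1+\tau_0\kappa)L)$. In [7], the third assumption leaves the upper bounds unspecified, and a bound for $\eta$, which likewise depends on $R$, is chosen during the proof.

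**Theorem 1.** *Under Assumptions 1–3, the sequence $E^l$ is nonincreasing and convergent. Moreover, with $\rho=\eta\big(1-\tfrac12\eta(1+\tau\kappa)L\big)>0$,*

$$
\sum_{l=0}^\infty\|\nabla E(\mathbf w^l)\|^2\le\frac{E^0}{\rho},\qquad
\sum_{l=0}^\infty\|D^\alpha E(\mathbf w^l)\|^2\le\frac{\kappa^2E^0}{\rho}. \tag{4}
$$

*In particular, both gradients tend to zero.*

**Proof of Theorem 1.** Put $\mathbf v=\nabla E(\mathbf w^l)$. By (2) and (3), the $r$-th weight changes by $-s_rv_r$, where $\eta\le s_r\le\eta(1+\tau\kappa)$. The segment from $\mathbf w^l$ to $\mathbf w^{l+1}$ lies in the ball of radius $R$, so Taylor's formula gives

$$
E^l-E^{l+1}\ \ge\ \sum_r s_r\Big(1-\frac L2s_r\Big)v_r^2\ \ge\ \rho\,\|\nabla E(\mathbf w^l)\|^2. \tag{5}
$$

Hence the nonnegative sequence $E^l$ is nonincreasing, and so it converges. Summing (5) over $l$ gives the first bound in (4). The second follows because $\|D^\alpha E\|\le\kappa\|\nabla E\|$ on the ball. □

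**Remark 1.** The weights also converge, which is not proved in [7]. This further conclusion uses a theorem of Absil et al. [8]: if $E$ is real analytic, a bounded sequence $\mathbf w^l$ converges provided that, for some $\sigma>0$ and all $l$,

$$
E^l-E^{l+1}\ge\sigma\|\nabla E(\mathbf w^l)\|\,\|\mathbf w^{l+1}-\mathbf w^l\|,
\qquad
E^{l+1}=E^l\ \Rightarrow\ \mathbf w^{l+1}=\mathbf w^l .
$$

The error (1) is real analytic, and both conditions follow from (5) and $\|\mathbf w^{l+1}-\mathbf w^l\|\le\eta(1+\tau\kappa)\|\nabla E(\mathbf w^l)\|$.

## 4. Parameter Bounds

### 4.1. An Explicit Constant

Theorem 1 needs only the existence of $L$. To compare it with the learning rate in [7], we now compute a value. Hessian bounds for shallow networks were used earlier to select learning rates by Tholeti and Kalyani [9]. Let

$$
X=\max_d\|\mathbf x^d\|,\qquad B=\max_d\max_{\mathbf z\in[0,1]^m}\|\mathbf z-\hat{\mathbf z}^d\| .
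$$

**Proposition 1.** *Under Assumption 1, one may take*

$$
L=\frac{tB}{8}\Big(h+\frac{R^2X^2}{16}+\frac X2+\frac{RX^2}{5}\Big). \tag{6}
$$

**Proof of Proposition 1.** The sigmoid satisfies $0<f'\le\frac14$, $f''=(1-2f)f'$ and $|f''|\le\frac1{6\sqrt3}<\frac1{10}$. Fix a sample $(\mathbf x,\hat{\mathbf z})$ and put $e_k(u)=\frac12(f(u)-\hat z_k)^2$. For every $\mathbf u\in\mathbb R^m$, the vector $(e_k'(u_k))_k$ has norm at most $B/4$. Since $(f-\frac12)f''\le0$ and $B\ge\frac12+|\hat z_k-\frac12|$, we also have

$$
e_k''=(f')^2+(f-\tfrac12)f''+(\tfrac12-\hat z_k)f''\le\frac1{16}+\frac{B-1/2}{10}\le\frac B8 .
$$

Let $(P,Q)$ lie in the ball of radius $R$, and let $\|U\|^2+\|V\|^2=1$. Set $\mathbf y=f((P+sU)\mathbf x)$ and $\mathbf u=(Q+sV)\mathbf y$, and denote derivatives in $s$ by dots. At $s=0$,

$$
\|\mathbf y\|\le\sqrt h,\qquad\|\dot{\mathbf y}\|\le\frac{X\|U\|}4,\qquad\|\ddot{\mathbf y}\|\le\frac{X^2}{10}.
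$$

The Cauchy–Schwarz inequality and $2\|U\|\|V\|\le1$ now give

$$
\|\dot{\mathbf u}\|^2=\|V\mathbf y+Q\dot{\mathbf y}\|^2\le h+\frac{R^2X^2}{16},\qquad
\|\ddot{\mathbf u}\|=\|2V\dot{\mathbf y}+Q\ddot{\mathbf y}\|\le\frac X4+\frac{RX^2}{10}.
$$

The second derivative of this sample's error is

$$
\sum_k\big(e_k''(u_k)\dot u_k^2+e_k'(u_k)\ddot u_k\big)\le\frac B8\|\dot{\mathbf u}\|^2+\frac B4\|\ddot{\mathbf u}\| .
$$

Summing over the $t$ samples proves (6). □

### 4.2. Comparison with the Published Learning Rate

Formula (55) of [7] requires $\eta\le\eta_*$, where

$$
\frac1{\eta_*}=2tA\big(2A^2(h+R^2X^2)+1+A^2X^2+ARX^2\big). \tag{7}
$$

Here $A,X,R$ are the constants $A_1,A_2,A_3$ of [7]. The factor written $D$ there arises from summing over the samples, so it is our $t$. By [7, (6) and (40)], $A$ is the least common bound for $|f'|$, $|f''|$, and the absolute values of each sample's error and its first two derivatives, taken as functions of the input to the output layer.

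**Corollary 1.** *With $L$ as in (6), every $\eta\in(0,\eta_*]$ satisfies $\eta L<1/(2A)\le2$. Assumption 3 therefore holds on the nonempty interval $0<\tau<\kappa^{-1}\big(2/(\eta L)-1\big)$.*

**Proof of Corollary 1.** We have $A\ge\sup f'=\frac14$. Letting all outputs tend to $0$ or to $1$ shows that $\|\hat{\mathbf z}^d\|^2\le2A$ and $\|\mathbf 1-\hat{\mathbf z}^d\|^2\le2A$. Hence $B^2\le4A\le16A^2$, so $B/8\le A/2$. Since $A/2\le2A^2$ and $AX/4<1+A^2X^2$, a termwise comparison of (6) and (7) gives $L<1/(2A\eta_*)$. □

If some desired output has an entry equal to $0$ or $1$, as in classification, then $A\ge\frac12$. In that case all positive pairs with $\eta\le\eta_*$ and $\tau\le1/\kappa$ satisfy Assumption 3.

### 4.3. Training with a Large Mixing Parameter

The bound (7) does not contain $\tau$. The parameter disappears in [7, (53)], where the denominator $\kappa^{-2}+\tau^2$ of a negative term is replaced by $2\tau/\kappa$. That replacement preserves the upper bound only if $\tau=1/\kappa$. The following example shows that the restriction on $\tau$ cannot be dropped.

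**Example 1.** Fix any $\alpha\in(0,1]$ and any $\eta\in(0,\frac23]$. Take $n=h=m=t=1$, the input $x=0$ and the hidden weight $p=1$. Then $p$ never changes and the hidden output is $\frac12$. A positive output weight $q$ is updated by

$$
q\mapsto q-K(q)\big(f(q/2)-\hat z\big),\qquad
K(q)=\frac\eta2\Big(1+\frac{\tau q^{1-\alpha}}{\Gamma(2-\alpha)}\Big)f'(q/2).
$$

The quantity $4/K(2)+4/K(6)$ is continuous in $\tau$, exceeds $1$ at $\tau=0$, and tends to $0$ as $\tau\to\infty$. Choose $\tau>0$ so that it equals $f(3)-f(1)$, and put

$$
\hat z=f(1)+\frac4{K(2)}=f(3)-\frac4{K(6)}\in(0,1).
$$

Starting from $q=2$, the weight alternates between $2$ and $6$, and the error alternates between $8/K(2)^2$ and $8/K(6)^2$. These values differ, because $f'(3)<0.05$ and $f'(1)>0.19$ give

$$
\frac{K(6)}{K(2)}\le\frac{3f'(3)}{f'(1)}<1 .
$$

Here $X=0$ and $A\le\frac12$, so $\eta_*\ge\frac23$. Thus the weights are positive and bounded and $\eta\le\eta_*$, but $E^l$ does not converge.

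## 5. Conclusions

The MIF algorithm is gradient descent with a positive diagonal scaling. For a sigmoid network with bounded weights and $\eta(1+\tau\kappa)L<2$, the single inequality (5) gives the monotone convergence of the error and the square summability of both gradients. This condition admits every learning rate proposed in [7], subject to an explicit bound on $\tau$, and Example 1 shows that some such bound is needed. The proof of Theorem 1 uses only that $E$ is nonnegative and twice continuously differentiable, so it also applies to deeper networks with any twice continuously differentiable activation. As in [7], the boundedness of the weights remains an assumption.
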